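\documentclass{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Estimating Chatterjee's xi under total positivity:\\ the critical number of predictors is five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for how many predictors Chatterjee's $\xi$ can be estimated at an essentially parametric rate when the joint distribution is only known to be multivariate totally positive (MTP$_2$).
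No smoothness is assumed, and a density may be unbounded, vanish, or fail to exist.
With $d$ predictors and $n$ observations, the minimax risk is $n^{-1/2+o(1)}$ if and only if $d\le5$.
The upper bound is attained by an explicit rank statistic that combines the empirical checkerboards of all dyadic resolutions.
For $d\le4$, this statistic is asymptotically efficient, uniformly over the class.
Under stochastic increasingness alone, the parametric rate is already lost for three independent predictors.
\end{abstract}

\section{Introduction}

Chatterjee's xi \cite{DSS,Ch,AC} measures how strongly a response $Y$ depends on predictors $X=(X_1,\dots,X_d)$.
It is not weakly continuous \cite{BD}, so guarantees for its estimators require assumptions, and these usually concern smoothness.
Azadkia, Chen and Han \cite{ACH} show that the nearest-neighbour estimator has negligible bias for $d\le3$ if the conditional distribution functions have two bounded derivatives and $X$ has a Lipschitz density that is bounded below.
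They correct the bias in higher dimensions under further smoothness.
Dette and Han \cite{DH} construct efficient estimators from sufficiently accurate preliminary estimates of the conditional distributions, and \cite{NLLC} gives an efficient blockwise version of Chatterjee's statistic.
For the bivariate checkerboard estimator, Ansari and Wiesel \cite{AW} obtain the rate $n^{-1/3}$ under a Lipschitz condition.

Rockel \cite{Ro} found that a dependence assumption can also control the effect of discretization: checkerboard approximation does not increase $\xi$ for a bivariate copula with TP$_2$ density, whereas it can for a stochastically increasing copula.
This suggests asking whether total positivity can replace smoothness altogether.
For bivariate H\"older densities it is known to improve rates of density estimation \cite{HMRR}.

We answer the question for every number of predictors.
Let $\PP_d$ be the class of all MTP$_2$ laws of $(X,Y)$ with continuous univariate marginals, defined in Section~\ref{sec:prelim}.
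For a sample of size $n$, write $\mathcal R_n(\PP)=\inf_{\tilde\xi}\sup_{P\in\PP}\E_P|\tilde\xi-\xi(P)|$.
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, for large $n$,
\begin{equation}\label{eq:main}
\begin{aligned}
cn^{-1/2}&\le \mathcal R_n(\PP_d)\le Cn^{-1/2}, && d\le4,\\
cn^{-1/2}&\le \mathcal R_n(\PP_d)\le Cn^{-1/2}(\log n)^C, && d=5,\\
cn^{-\frac{6d+3}{d^2+7d+1}}&\le \mathcal R_n(\PP_d)\le Cn^{-\frac3{d+1}}(\log n)^C, && d\ge6.
\end{aligned}
\end{equation}
The exponent in the last lower bound is at most $39/79<1/2$, so the critical number of predictors is five.
Whether the logarithm is needed for $d=5$, and the exact exponent for $d\ge6$, remain open.

In Section~\ref{sec:bounds}, we state the structural result behind \eqref{eq:main}.
Under MTP$_2$, two predictors can interact in their effect on $Y$ only to the extent that they are dependent on each other.
From this we bound the number of cells on which refining a checkerboard has a large effect, with constants that depend on $d$ alone.
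In Section~\ref{sec:est}, we turn this bound into an estimator and confidence intervals, and we prove the lower bounds.
The longer proofs for Section~\ref{sec:bounds} are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

This section fixes the model, the target and the checkerboard expansion.
Throughout, $c,C>0$ depend only on $d$ and may change from line to line.
We write $[d]=\{1,\dots,d\}$, $\one_S$ for the indicator vector of a set $S$, $\one$ for the all-ones vector, and $x_S=\pi_S(x)$ for a subvector.
The word \emph{increasing} is meant in the weak, coordinatewise sense.

\subsection{Total positivity}

A probability table $p$ on a finite product of chains is MTP$_2$ if
\[
p(x)p(y)\le p(x\wedge y)\,p(x\vee y)\qquad\text{for all }x,y.
\]
We call a random vector MTP$_2$ if its table of cell masses is MTP$_2$ whenever each axis is divided into finitely many intervals.
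This covers every law with an MTP$_2$ density, as well as singular laws such as the comonotone one.

We use the following standard facts from \cite{KR}.
The MTP$_2$ property is preserved by summing out coordinates, merging adjacent categories, conditioning on a box, and passing a coordinate through a TP$_2$ Markov kernel.
The conditional mean of one coordinate given the others is increasing on the support, and increasing functions are nonnegatively correlated.
By the law of total covariance, every finite MTP$_2$ vector $(s,t,W)$ with scalar $s,t$ therefore satisfies
\begin{equation}\label{eq:cov}
0\le \E\Cov(s,t\mid W)\le\Cov(s,t).
\end{equation}
Finally, a strictly positive density on a box is MTP$_2$ if it is TP$_2$ in each pair of variables.

\subsection{Chatterjee's xi}

Let $U_i=F_{X_i}(X_i)$ and $V=F_Y(Y)$.
Then $(U,V)$ has uniform marginals and is MTP$_2$ whenever $(X,Y)$ is.
Put $f^t(u)=\Prob[V>t\mid U=u]$ and $\tau(t)=\E[f^t(U)(1-f^t(U))]$.
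Chatterjee's xi, in the multivariate form of \cite{AC}, is
\[
\xi=\xi(Y\mid X)=6\int_0^1\Var f^t(U)\,dt=1-6\int_0^1\tau(t)\,dt .
\]
Its pathwise derivative is given by the bounded, centred function
\begin{equation}\label{eq:psi}
\psi(u,v)=2(1-\xi)-6\int_0^1\bigl(1_{\{v>t\}}-f^t(u)\bigr)^2dt-6\tau(v).
\end{equation}
This is the efficient influence function in the nonparametric model, first characterized by Klein et al.; see \cite[Section~4]{DH}.
The efficiency bound is $\sigma^2=\E\psi(U,V)^2$.

\subsection{Checkerboard increments}

Fix $t$, and put $Z=1_{\{V>t\}}$ and $f=f^t$.
For $j\in\mathbb N_0^d$, a \emph{cell of level $j$} is a product $B$ of dyadic intervals of lengths $2^{-j_1},\dots,2^{-j_d}$.
Its mass is $P(B)=\Prob[U\in B]$.
Let $f_j$ equal $\E[Z\mid U\in B]$ on each such cell of positive mass, and set $f_j=0$ if some $j_i<0$.
With $\nabla_if_j=f_j-f_{j-\one_{\{i\}}}$, the \emph{checkerboard increments} are
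\[
\theta_j=\nabla_1\cdots\nabla_df_j,\qquad\text{so that}\qquad f_{J\one}=\sum_{j\in\{0,\dots,J\}^d}\theta_j .
\]
The function $\theta_j$ is constant on cells of level $j$, and $|\theta_j|\le2^d$.
Such mixed differences are familiar from sparse grids \cite{BG}.
Here the averages are taken under the law of $U$, so the increments need not be orthogonal.

\section{Checkerboard bounds under total positivity}\label{sec:bounds}

A single checkerboard on an equally spaced grid is too crude for our purpose.

\begin{example}[A single checkerboard]
Let $U$ be uniform on $[0,1]^d$ and $V=U_1$.
This law is MTP$_2$ and has $\xi=1$.
By \cite[Proposition~3.3]{Ro}, its checkerboard approximation with $K$ intervals per axis has $\xi=1-1/K$.
With at most $n$ predictor cells, the error is at least $n^{-1/d}$.
\end{example}

We therefore study the increments $\theta_j$ at all levels, beginning with a local inequality.

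\begin{lemma}[Interaction is bounded by dependence]\label{lem:local}
Let $(s,t,Z)$ be MTP$_2$ on $\{0,1\}^3$, with $p_{ab}=\Prob[s=a,t=b]>0$ for all $a,b$.
Put $\kappa=\Cov(s,t)$, $\omega=\log\frac{p_{00}p_{11}}{p_{01}p_{10}}$ and
\[
W=\E[Z\mid s,t]-\E[Z\mid s]-\E[Z\mid t]+\E Z .
\]
Then $\kappa\le\omega$, $|W|\le4\omega$ and $\E|W|\le20\kappa$.
\end{lemma}

The predictors may be arbitrarily strongly dependent, so these bounds cannot simply be summed over a grid.
Nevertheless, only few increments can be large.

\begin{theorem}[Number of large increments]\label{thm:count}
Let $P\in\PP_d$, $t\in[0,1]$, $j\in\mathbb N_0^d$ and $a,q\in(0,1]$.
Put $L=1+\max_ij_i+\log\frac1{aq}$.
The number $N_j(a,q)$ of cells $B$ of level $j$ with $P(B)>q$ and $|\theta_j(B)|>a$ satisfies
\[
N_j(a,q)\le CL^C\min\Bigl\{a^{-1}q^{-\frac{d-1}{d+1}},\ a^{-d}\Bigr\}.
\]
\end{theorem}

Lemma~\ref{lem:local} and Theorem~\ref{thm:count} are proved in the appendix.
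From now on, let
\[
\alpha=\min\Bigl\{\frac34,\frac3{d+1}\Bigr\}.
\]

\begin{corollary}[Regularity of MTP$_2$ copulas]\label{cor:energy}
For all $P\in\PP_d$, $t\in[0,1]$, $J\ge1$ and $j\in\{0,\dots,J\}^d$,
\[
\sum_{B\text{ of level }j}\theta_j(B)^2P(B)^{1-\alpha}\le CJ^C,
\qquad
\E|f(U)-f_{J\one}(U)|\le d\,2^{-J}.
\]
\end{corollary}

\begin{proof}
Both bounds in Theorem~\ref{thm:count} remain valid with $d$ replaced by $D=\max\{d,3\}$.
Their geometric mean with weights $\frac{D-2}{D-1}$ and $\frac1{D-1}$ gives
\[
N_j(a,q)\le CL^Ca^{-2}q^{-(1-\alpha)}.
\]
There are at most $2^{dJ}$ cells and $1-\alpha\ge1/4$, so cells with $\min\{|\theta_j(B)|,P(B)\}\le2^{-4dJ}$ contribute at most $C$ to the sum.
The other cells fall into $CJ^2$ classes according to the dyadic sizes of $|\theta_j(B)|$ and $P(B)$.
Each class contributes at most $CJ^C$.

For the second claim, take any level $j$ with $j_i\ge1$.
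Let $I$ be the dyadic interval of length $2^{1-j_i}$ containing $U_i$, and let $s$ indicate its upper half.
Applying \eqref{eq:cov} conditionally on $I$ gives
\[
\E|\nabla_if_j(U)|=2\,\E\Cov\bigl(Z,s\mid\text{cell of level }j-\one_{\{i\}}\bigr)\le2\,\E\Cov(Z,s\mid I)\le2^{-j_i}.
\]
The last step holds because $4\Cov(Z,s\mid I)$ is the increase of the mean of $Z$ between the two halves of $I$, and these increases sum to at most one.
Now refine one coordinate at a time and use martingale convergence.
\end{proof}

\section{Checkerboard estimates for Chatterjee's xi}\label{sec:est}

We construct the estimator in Section~\ref{sec:upper} and prove the lower bounds in Section~\ref{sec:lower}.

\subsection{A multiscale checkerboard estimator}\label{sec:upper}

Consider $n\ge2$ independent observations.
In this subsection, $(U_k,V_k)$ denotes the $k$th transformed observation.
Let $R_{k,i}$ be the rank of its $i$th predictor and $R^Y_k$ the rank of its response.
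Put $J=\lceil\log_2n\rceil$ and $\varepsilon=1/(8J+8)$.

For $j\in\{0,\dots,J\}^d$, the \emph{empirical checkerboard} $\mathcal D_j$ is the partition of $[n]$ according to the value of
$(\lfloor(R_{k,i}-1)2^{j_i-J}\rfloor)_{i\in[d]}$.
Define the $n\times n$-matrices
\[
G=\frac{\varepsilon}{(J+1)^d}\sum_{j}\sum_{D\in\mathcal D_j}|D|^{\alpha-1}\one_D\one_D^\top,
\qquad A=(I+G)^{-1},
\qquad Q=A\diag(w)A,
\]
where $w=(A\circ A)^{-1}\one$ and $\circ$ is the entrywise product.
The matrix $A$ forms the residuals of a ridge regression on all empirical cells.
The weights $w$ give $Q$ a unit diagonal.
For least squares, this correction for heteroskedasticity is due to \cite{HRK}; see also \cite{CJN}.
The estimator is
\begin{equation}\label{eq:est}
\hat\xi_n=1-\frac6{n^2}\tr(QM),\qquad M_{kl}=\min\{R_k^Y,R_l^Y\}-1 .
\end{equation}
It depends only on the ranks and can be computed in time $O(n^3)$.
We have not optimized constants or logarithms, and make no claim about its performance in small samples.

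\begin{theorem}[Uniform expansion of $\hat\xi_n$]\label{thm:upper}
For every $d\ge1$ and $n\ge2$,
\[
\sup_{P\in\PP_d}\E\Bigl|\hat\xi_n-\xi-\frac1n\sum_{k=1}^n\psi(U_k,V_k)\Bigr|
\le\frac{C}{\sqrt{n\log n}}+CJ^Cn^{-\alpha}.
\]
In particular, the upper bounds in \eqref{eq:main} hold.
For $d\le4$ the right side is $o(n^{-1/2})$, so $\hat\xi_n$ is asymptotically efficient and $\sqrt n(\hat\xi_n-\xi)\to\mathcal N(0,\sigma^2)$ in distribution.
\end{theorem}

\begin{proof}
\step{Step 1: The matrices.}
We have $I-G\preceq A\preceq I$ and $G_{kk}\le\varepsilon$.
Hence $A_{kk}\ge1-\varepsilon$ and $\|I-A\|_F^2\le\tr(I-A)\le\varepsilon n$.
The $k$th row of $A\circ A$ is nonnegative, has diagonal entry at least $1-2\varepsilon$, and sums to $(A^2)_{kk}\le1$.
The absolute row sums of $I-A\circ A$ are thus at most $4\varepsilon$.
By the Neumann series, $w$ exists and $\|w-\one\|_\infty\le8\varepsilon\le1$.
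Consequently,
\begin{equation}\label{eq:Q}
Q_{kk}=\sum_lA_{kl}^2w_l=1,\qquad0\preceq Q\preceq2A\preceq2I,\qquad\|Q-I\|_F^2\le C\varepsilon n .
\end{equation}

\step{Step 2: The bias.}
Let $F(t)=(f^t(U_k))_{k\in[n]}$.
We show that, for each $m\in[n]$,
\begin{equation}\label{eq:bias}
\E\bigl[F(V_m)^\top AF(V_m)\bigr]\le CJ^Cn^{1-\alpha}.
\end{equation}
Write $G=HH^\top$, with one column of $H$ for each summand in the definition of $G$.
Since $H^\top(I+HH^\top)^{-1}H\preceq I$, every linear combination $y=\sum_Dc_D\one_D$ of empirical cells satisfies
\[
y^\top Ay\le\varepsilon^{-1}(J+1)^d\sum_Dc_D^2|D|^{1-\alpha}.
\]
Let $n_B$ be the number of observations in a population cell $B$.
These observations are described by one interval of ranks in each coordinate.
They therefore form a disjoint union of at most $(2J+2)^d$ empirical cells, each of size at most $n_B$.
Distinct cells $B$ of the same level use distinct empirical cells.

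Now write $f^t=\sum_j\theta^t_j+(f^t-f^t_{J\one})$.
Apply the last display to each $\theta_j^t$, and $A\preceq I$ to the remainder.
By the Cauchy--Schwarz inequality,
\[
F(t)^\top AF(t)\le CJ^C\Bigl(\sum_j\sum_{B\text{ of level }j}\theta_j^t(B)^2n_B^{1-\alpha}+\sum_k(f^t-f^t_{J\one})^2(U_k)\Bigr).
\]
Deleting observation $m$ changes the bracket by at most $CJ^d$, and the other observations are independent of $V_m$.
Jensen's inequality gives $\E n_B^{1-\alpha}\le(nP(B))^{1-\alpha}$.
As Corollary~\ref{cor:energy} holds for every $t$, and $2^J\ge n$, this proves \eqref{eq:bias}.

\step{Step 3: The expansion.}
Let $Z(t)=(1_{\{V_k>t\}})_{k\in[n]}$ and $e(t)=Z(t)-F(t)$.
Then $\tr(QM)=\sum_mZ(V_m)^\top QZ(V_m)$.
At $t=V_m$, decompose
\[
Z^\top QZ=|e|^2+e^\top(Q-I)e+2e^\top QF+F^\top QF .
\]
Condition on $U_1,\dots,U_n$ and $V_m$.
Then $Q$, $F$ and $e_m$ are fixed, while the $e_k$ with $k\ne m$ are independent and centred.
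All $|e_k|$ are at most one.
Since $Q-I$ has zero diagonal, the conditional second moment of $e^\top(Q-I)e$ is at most $2\|Q-I\|_F^2$.
That of $e^\top QF$ is at most $|QF|^2\le4F^\top AF$.
By \eqref{eq:Q} and \eqref{eq:bias},
\[
\E\Bigl|\hat\xi_n-1+\frac6{n^2}\sum_{k,m}e_k(V_m)^2\Bigr|\le C\sqrt{\varepsilon/n}+CJ^Cn^{-\alpha}.
\]
The remaining average is a V-statistic with a bounded kernel.
For $k\ne m$, the kernel $e_k(V_m)^2$ has mean $(1-\xi)/6$.
Its conditional means given observation $k$ and observation $m$ are $\int_0^1e_k(t)^2dt$ and $\tau(V_m)$, respectively.
Hoeffding's decomposition yields the linear term \eqref{eq:psi} with an $L^2$-error of at most $C/n$.
\end{proof}

To estimate the variance, let $\hat e_{km}$ be the $k$th entry of $AZ(V_m)$, truncated to $[-1,1]$.
This is again a function of the ranks.
Let $\hat\sigma_n^2$ be the empirical variance of the $n$ numbers $\frac6n\sum_m(\hat e_{km}^2+\hat e_{mk}^2)$, $k\in[n]$.

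\begin{corollary}[Uniform confidence intervals]\label{cor:ci}
Let $d\le4$ and $z,\sigma_0>0$, and let $\Phi$ be the standard normal distribution function.
Uniformly over $P\in\PP_d$ with $\sigma\ge\sigma_0$,
\[
\Prob\bigl[|\hat\xi_n-\xi|\le z\hat\sigma_n/\sqrt n\bigr]\longrightarrow2\Phi(z)-1 .
\]
\end{corollary}

\begin{proof}
At $t=V_m$ we have $AZ-e=AF-(I-A)e$.
The conditioning in Step~3 gives $\E|AZ-e|^2\le CJ^Cn^{1-\alpha}+2\varepsilon n=o(n)$.
All quantities in $\hat\sigma_n^2$ are bounded, so replacing $\hat e_{km}$ by $e_k(V_m)$ changes it by $o(1)$ in $L^1$, uniformly in $P$.
After this replacement, the $k$th number equals $2(1-\xi)-\psi(U_k,V_k)$ up to an $L^2$-error of $Cn^{-1/2}$.
Thus $\hat\sigma_n^2$ is uniformly consistent.
The claim follows from Theorem~\ref{thm:upper} and the Berry--Esseen theorem.
\end{proof}

Subvectors of MTP$_2$ vectors are MTP$_2$, so Theorem~\ref{thm:upper} also covers the differences $\xi(Y\mid X)-\xi(Y\mid X_S)$ used in variable selection.
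Such a difference vanishes exactly when $Y$ and $X_{S^c}$ are conditionally independent given $X_S$ \cite{AC}.
For $d\le4$, Markov's inequality therefore gives a conditional independence test with uniform level over $\PP_d$, whose power tends to one uniformly when $\sqrt n$ times the difference tends to infinity.
Without restrictions on the law, no valid test has nontrivial power \cite{SP}.

\subsection{Lower bounds}\label{sec:lower}

Let $\mathcal S_d$ be the class of laws for which $X$ is uniform on $[0,1]^d$, $Y$ is continuous, and $\Prob[Y>y\mid X=x]$ is increasing in $x$ for every $y$.
Part (iii) below shows that, for $d=3,4,5$, stochastic increasingness cannot replace MTP$_2$ in \eqref{eq:main}.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
For all sufficiently large $n$,
\begin{enumerate}[label=(\roman*)]
\item $\mathcal R_n(\PP_d)\ge cn^{-1/2}$ for $d\ge1$;
\item $\mathcal R_n(\PP_d)\ge cn^{-(6d+3)/(d^2+7d+1)}$ for $d\ge6$;
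\item $\mathcal R_n(\mathcal S_d)\ge cn^{-(2d+1)/(d^2+2d)}$ for $d\ge3$.
\end{enumerate}
The bounds in (ii) and (iii) are polynomially larger than $n^{-1/2}$.
\end{theorem}

The proof compares two mixtures, with and without randomly signed bumps, as in \cite{BM,RTLV}.
Total positivity permits large bumps where the log-density of $X$ has a kink.
We hide these kinks at random positions and repeat the construction many times along the diagonal.

\begin{proof}
\step{Step 1: A family of laws.}
Let $T\in\mathbb N$.
For $t=0,\dots,T-1$, let $\varphi_t\colon[0,1]^d\to[0,1]$ be smooth and increasing, and let $g_t\colon[0,1]^d\to[0,C]$ be smooth.
Define a measure $\mu$ on $\mathbb R^d\times\{0,1\}$ whose density at $(t\one+x,z)$, $x\in(0,1)^d$, is
\[
T^{-1}e^{g_t(x)}f^z(1-f)^{1-z},\qquad f=\frac14+\frac{t+\varphi_t(x)}{2T},
\]
and which vanishes elsewhere.
Let $(X,Z)$ have law proportional to $\mu$, and let $Y$ be $Z$ plus an independent uniform variable on $(0,1)$.
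Integrating the variance of $\Prob[Y>y\mid X]$ over $y\in(0,1)$ and $y\in(1,2)$ gives
\begin{equation}\label{eq:xiM}
\xi=2\Var f(X)=2\Bigl(\frac{M_2}{M_0}-\frac{M_1^2}{M_0^2}\Bigr),\qquad M_p=\int f^p\,d\mu,\qquad 1\le M_0\le C.
\end{equation}
This law is MTP$_2$ provided that
\begin{equation}\label{eq:crit}
\partial_i\partial_kg_t\ge\frac2T|\partial_i\partial_k\varphi_t|+\frac4{T^2}\,\partial_i\varphi_t\,\partial_k\varphi_t\qquad(i\ne k).
\end{equation}
Indeed, within one unit cube, \eqref{eq:crit} and $f\in[\frac14,\frac34]$ give TP$_2$ in $(x_i,x_k)$, and monotonicity of $f$ gives TP$_2$ in $(x_i,z)$.
Points in different unit cubes are ordered, so for them the MTP$_2$ inequality again reduces to monotonicity of $f$.

For (i), take $T=1$, $g_0=0$ and $\varphi_0(x)=bx_1$, so that $\xi=b^2/24$.
The laws for $b=\frac12$ and $b=\frac12+cn^{-1/2}$ have Kullback--Leibler divergence at most $Cc^2/n$, and the two-point method applies.

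For the other parts, put $h=(T/n)^{1/d}$ and, with a small constant $c_0$, choose
\[
\text{(ii)}\quad r\sim c_0n^{-\frac{2d+1}{d^2+7d+1}},\quad T=1/r\in\mathbb N;
\qquad\qquad
\text{(iii)}\quad r=c_0n^{-\frac{2d+1}{d^2+2d}},\quad T=1.
\]
In both cases $h\to0$ and $r/h\to0$.
The number $\Delta=r/T^2$ has the order of the claimed bound, and $\sqrt n\Delta\to\infty$.
Moreover,
\begin{equation}\label{eq:small}
T^{-3}r^{d+2}h^{-2d-1}\quad\text{is arbitrarily small if $c_0$ is small enough.}
\end{equation}

\step{Step 2: Two priors.}
The following construction is carried out independently for each $t$, and we drop this index.
Let $s(x)=\sum_ix_i-d/2$ and $\Psi(y)=\log(1+e^y)$.
Then $0<\Psi'<1$, $0<\Psi''\le1$ and $|\Psi'''|\le\Psi''$.
Fix a smooth $\chi\colon\mathbb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$.

A \emph{large cube} is a cube $E\subseteq[0,1]^d$ of the grid $h\mathbb Z^d$ that meets $\{s=0\}$.
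Their number is of order $h^{1-d}$.
For each large cube, with centre $x_E$, draw $\zeta_E$ independently and uniformly from $[-h/8,h/8]$, and put
\[
s_E(x)=s(x)-s(x_E)-\zeta_E,\qquad\chi_E(x)=\chi((x-x_E)/h).
\]
A \emph{small cube} is a cube $D$ of the grid $r\mathbb Z^d$.
It is \emph{active} if, for some $E$, it lies in $x_E+[-h/4,h/4]^d$ and meets $\{s_E=0\}$.
The number of active cubes in each $E$ is of order $(h/r)^{d-1}$, and a given small cube is active with probability at most $Cr/h$.
Put $\chi_D(x)=\chi((x-x_D)/r)$, where $x_D$ is the centre of $D$, and draw independent fair signs $\epsilon_D$.
For $\iota\in\{0,1\}$, prior $\iota$ is given by
\begin{align*}
\varphi&=\Psi'(s/h)+c_1\sum_E\chi_E\,\Psi'(s_E/r)+\iota\,c_2\sum_{D\text{ active}}\epsilon_D\chi_D,\\
g&=K_1h\Psi(s/h)+K_2\sum_E\chi_E\,r\Psi(s_E/r).
\end{align*}

\step{Step 3: The shape constraints.}
Let $u_0=\Psi''(s/h)/h$ and $u_1=\sum_E\chi_E\Psi''(s_E/r)/r$.
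Then $u_0,u_1\le1/r$.
On large cubes, $u_0\ge c/h$ and $c\le\Psi'(s/h)\le1-c$.
On active cubes, $u_1\ge c/r$.
Differentiation gives, for $c_1,c_2\le1$,
\[
|\partial_i\varphi-u_0-c_1u_1|\le Cc_1u_0+Cc_2u_1,\qquad|\partial_i\partial_k\varphi|\le C(u_0+u_1)/r .
\]
Choose $c_1$ small and then $c_2$ much smaller.
Then $\varphi$ is increasing with values in $[0,1]$.
In case (iii), take $K_1=K_2=0$, so that the law belongs to $\mathcal S_d$.

In case (ii), $T=1/r$, and the right side of \eqref{eq:crit} is at most $C(u_0+u_1)$.
Since $r\Psi(s_E/r)\le Ch$ on $E$, we have
\[
\partial_i\partial_kg\ge(K_1-CK_2)u_0+K_2u_1 .
\]
Choose $K_2$ large and then $K_1$ much larger.
Then \eqref{eq:crit} holds and $0\le g\le C$, so the law belongs to $\PP_d$.

\step{Step 4: The values of $\xi$ are separated.}
Under either prior, $M_p$ is a constant plus at most $CTh^{1-d}\le Cn$ independent terms, each of size at most $Ch^d/T=C/n$.
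Hence $\Var M_p\le C/n$.
The means of $M_0$ and $M_1$ are the same under both priors.
The active cubes have total $\mu$-mass of order $r$, and the bumps in $f$ have height $c_2/(2T)$.
So the mean of $M_2$ is larger by at least $c\Delta$ under prior~$1$.
By \eqref{eq:xiM}, under the two priors $\xi$ lies within $O_{\Prob}(n^{-1/2})=o_{\Prob}(\Delta)$ of two numbers that are at least $c\Delta$ apart.

\step{Step 5: The priors cannot be distinguished.}
Observe a Poisson process with intensity $2n\mu$.
With probability tending to one it has at least $n$ points, and then it yields a sample of size $n$.
Under both mixtures, its restrictions to the different large cubes and to their complement are independent.
On the complement the two mixtures agree.

Fix one large cube $E$.
As reference law on $E\times\{0,1\}$, take the Poisson process with constant intensity $2n/T$, which has $4$ points on average.
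Given $\zeta_E$ and the signs, the density at a configuration $(x_l,z_l)_{l\le k}$ is
\[
e^{4-\Lambda}\prod_{l\le k}e^{g(x_l)}f(x_l)^{z_l}(1-f(x_l))^{1-z_l}.
\]
Here $\Lambda\le C$ does not depend on $\iota$ or on the signs, and all factors lie in $[c,C]$.
Averaging over $\epsilon_D$ removes the bump if $D$ contains at most one point.
Otherwise it leaves only terms of degree at least two in the bump height.
After also averaging over $\zeta_E$, the two mixture densities satisfy $p_0\ge c^{k+1}$ and
\[
|p_1-p_0|\le C^{k+1}\,T^{-2}\,\frac rh\;1_{\{\text{two of the points share a small cube}\}} .
\]
Given $k$, this event has reference probability at most $k^2(r/h)^d$.
Summing over $k$, the $\chi^2$-divergence on $E$ is at most $CT^{-4}(r/h)^{d+2}$.

There are at most $CTh^{1-d}$ large cubes.
The Kullback--Leibler divergence between the two mixtures is therefore at most $C$ times the quantity in \eqref{eq:small}.
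For small $c_0$, their total variation distance is at most $1/4$.
By Step~4, an estimator whose risk is a sufficiently small multiple of $\Delta$ would give a test between them with total error below $1/2$.
This is impossible, which proves (ii) and (iii).
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We have $\kappa=p_{00}p_{11}-p_{01}p_{10}$.
Put $\rho=\kappa/(p_{00}p_{11})=1-e^{-\omega}$, so that $\kappa\le\rho\le\omega$.
The numbers $f_{ab}=\E[Z\mid s=a,t=b]$ are increasing in $(a,b)$, and total positivity on $\{Z=1\}$ gives $f_{00}f_{11}\ge(1-\rho)f_{01}f_{10}$.
For $\delta=f_{00}+f_{11}-f_{01}-f_{10}$, it follows that
\[
f_{11}\delta=f_{00}f_{11}-f_{01}f_{10}+(f_{11}-f_{01})(f_{11}-f_{10})\ge-\rho f_{11}.
\]
Hence $\delta\ge-\rho$; if $f_{11}=0$, then $\delta=0$.
The same argument for $(1-s,1-t,1-Z)$ gives $\delta\le\rho$.

Let $B$ be the event that $(s,t)$ takes a least likely value, and let $p_*$ be its probability.
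One of the four values has probability at least $1/4$, so
$p_{00}p_{11}=\max\{p_{00}p_{11},p_{01}p_{10}\}\ge p_*/4$.
Thus $\rho p_*\le4\kappa$.
Interpolating at the other three values, we can write
\[
f_{st}=\beta_0+\beta_1s+\beta_2t\pm\delta1_B,\qquad\beta_1,\beta_2\in[0,1].
\]
The linear map $\mathcal Wy=y-\E[y\mid s]-\E[y\mid t]+\E y$ annihilates constants, and $W=\mathcal Wf_{st}$.
We have $\mathcal Ws=-\kappa(t-\E t)/\Var t$ and $\Var t\ge p_{00}p_{11}$.
Hence $|\mathcal Ws|\le\rho$ and $\E|\mathcal Ws|=2\kappa$, and likewise for $t$.
Finally, $|\mathcal W1_B|\le2$ and $\E|\mathcal W1_B|\le4p_*$.
Adding up gives $|W|\le4\rho$ and $\E|W|\le4\kappa+4\rho p_*\le20\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Steps 2 and 3 prove the first bound, and Steps 4 to 6 prove the second.

\step{Step 1: Reductions.}
The case $j=0$ is trivial.
If $j_i=0$, the coordinate $U_i$ can be discarded, and both bounds increase with $d$.
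So assume $j_1\ge j_i\ge1$ for all $i$, and put $h_i=2^{-j_i}$.
Index the cells of level $j$ by $x\in\prod_i\{0,\dots,2^{j_i}-1\}$, and let $p(x)$ be their masses.
Everything depends only on the table of $(x,Z)$.

We may assume $p>0$.
To see this, let each $x_i$ independently perform $2^{j_i}$ steps of the walk that moves to each available neighbour with probability $\epsilon\le1/3$.
The one-step matrix is symmetric, tridiagonal and TP$_2$.
So total positivity and the uniform marginals are preserved, and $p$ becomes positive.
As $\epsilon\to0$, the masses converge, and so do the increments on cells of positive mass.
A cell counted by $N_j(a,q)$ is thus still counted for small $\epsilon$.

Write $x=2b+s$ with $s\in\{0,1\}^d$.
The $2^d$ cells with the same $b$ form the \emph{block} $b$.
For $i\ne k$,
\begin{equation}\label{eq:expand}
\theta_j=\sum_{E\subseteq[d]\setminus\{i\}}(-1)^{|E|}\nabla_if_{j-\one_E}
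=\sum_{E\subseteq[d]\setminus\{i,k\}}(-1)^{|E|}\nabla_i\nabla_kf_{j-\one_E}.
\end{equation}
Each cell of level $j-\one_{E\cup\{i,k\}}$ is a sub-box of a block.
On it, $\nabla_i\nabla_kf_{j-\one_E}$ is the variable $W$ of Lemma~\ref{lem:local} for the conditional law of $(s_i,s_k,Z)$.

\step{Step 2: Local dependence is concentrated near three increasing curves.}
Fix $k\ge2$ and an integer $R\ge1$.
Let $m(u,v)=\Prob[b_1=u,b_k=v]$.
Let $\kappa(u,v)$ and $\omega(u,v)$ be the covariance and log odds ratio of $(s_1,s_k)$ given this event.
Call $(u,v)$ \emph{heavy} if $m(u,v)\kappa(u,v)\ge\eta:=h_1h_k/R^2$.
In that case, the entries $(2u,2v)$ and $(2u+1,2v+1)$ of the table of $(x_1,x_k)$ are at least $\eta$.
Define the increasing functions
\begin{align*}
\gamma^-(u)&=\min\{v:(u',v)\text{ is heavy for some }u'\ge u\},\\
\gamma^+(u)&=\max\{v:(u',v)\text{ is heavy for some }u'\le u\},
\qquad\gamma^0(u)=\lfloor uh_1/h_k\rfloor,
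\end{align*}
where an empty minimum is the last column and an empty maximum is $0$.
Call $(u,v)$ \emph{far} if $|v-\gamma(u)|>R$ for all three functions.
We claim that
\begin{equation}\label{eq:far}
\sum_{(u,v)\text{ far}}m(u,v)\kappa(u,v)\le\frac{1+4\log(1/\eta)}{R^2}.
\end{equation}

First, far pairs have small mass.
Summing $m(u,v)m(u',v')\le m(u,v')m(u',v)$ over $u'\ge u$ and $v'\le v$ gives
\[
m(u,v)\,\Prob[b_1\ge u,\ b_k\le v]\le4h_1h_k .
\]
If $v>\gamma^0(u)+R$, this probability is at least $2h_k(v+1)-2h_1u\ge2h_kR$, because the marginals are uniform.
If $v<\gamma^0(u)-R$, sum over $u'\le u$ and $v'\ge v$ instead.
In both cases $m(u,v)\le2h_1/R$.

Next, divide the $1/(2h_k)$ columns into groups of $R$ consecutive columns, the last possibly shorter.
If far pairs exist, there are at most $1/(h_kR)$ groups.
Consider the heavy far pairs in one group, and let $u_0$ and $u_1$ be their first and last rows.
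A heavy far pair satisfies $\gamma^-(u)+R<v<\gamma^+(u)-R$.
Hence there is a heavy $(u',v')$ with $u'\le u_0$ and $v'$ larger than every column of the group.
Likewise, there is a heavy $(u'',v'')$ with $u''\ge u_1$ and $v''$ smaller than every column of the group.

In the table of $(x_1,x_k)$, the rectangle with antidiagonal corners $(2u',2v')$ and $(2u''+1,2v''+1)$ contains the $2\times2$-tables of all these pairs.
Both corners have mass at least $\eta$, so its log odds ratio is at most $2\log(1/\eta)$.
This log odds ratio is the sum of the nonnegative log odds ratios of all adjacent $2\times2$-tables in the rectangle.
Therefore $\sum\kappa\le\sum\omega\le2\log(1/\eta)$ over the heavy far pairs of the group.

Altogether, heavy far pairs contribute at most $\frac{2h_1}{R}\cdot\frac{2\log(1/\eta)}{h_kR}$ to \eqref{eq:far}, and $h_1\le h_k$.
The pairs that are not heavy contribute at most $\eta/(h_1h_k)=R^{-2}$.
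This proves \eqref{eq:far}.

\step{Step 3: The first bound.}
Take $R=\lceil q^{-1/(d+1)}\rceil$.
Let $\mathcal K$ be the set of cells for which no pair $(b_1,b_k)$, $k\ge2$, is far.
By \eqref{eq:expand}, Lemma~\ref{lem:local}, and \eqref{eq:cov} applied conditionally on $(b_1,b_k)$,
\[
\sum_{x:\,(b_1,b_k)=(u,v)}p(x)|\theta_j(x)|\le C\,m(u,v)\kappa(u,v).
\]
Hence \eqref{eq:far} gives $\sum_{x\notin\mathcal K}p(x)|\theta_j(x)|\le CL/R^2$.

The set $\mathcal K$ is covered by $(12R+6)^{d-1}$ paths of the form
\[
x_k=2(\gamma_k(b_1)+r_k)+s_k,\qquad k=2,\dots,d.
\]
Here $\gamma_k$ is one of the three functions for coordinate $k$, and the integers $|r_k|\le R$ and $s_k\in\{0,1\}$ are fixed.
Along a path, $x$ increases with $x_1$, and so does $f_{j-\one_E}(x)$ for each $E\subseteq\{2,\dots,d\}$.
The two cells of the path with the same $b_1$ differ only in $x_1$.
The sum of $|\nabla_1f_{j-\one_E}|$ over these two cells equals the increase of $f_{j-\one_E}$ between them.
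The sum over the whole path is therefore at most one.
By \eqref{eq:expand}, $\sum_{x\in\mathcal K}|\theta_j(x)|\le CR^{d-1}$.
Thus
\[
N_j(a,q)\le\frac{CR^{d-1}}a+\frac{CL}{aqR^2}\le CL\,a^{-1}q^{-\frac{d-1}{d+1}} .
\]

\step{Step 4: A lattice of blocks.}
Let $\mathcal A$ be the set of blocks containing a cell $x$ with $p(x)>q$ and $|\theta_j(x)|>a$.
It remains to prove $|\mathcal A|\le CL^Ca^{-d}$.

Take such a cell $x$, in the block $b$, and let $i\in[d]$.
By \eqref{eq:expand}, $|\nabla_if_{j-\one_E}(x)|>2^{1-d}a$ for some $E\not\ni i$.
Consider the cell of level $j-\one_E$ that contains $x$, and let $m'$ be the mass of the cell obtained from it by flipping $s_i$.
Then $|\nabla_if_{j-\one_E}(x)|\le m'/q$, so $m'>2^{1-d}aq$.
Hence, for every $i$ and both values of $s_i$, the block has a cell with that value of $s_i$ and mass at least $4^{-d}aq$.
Total positivity implies
\begin{equation}\label{eq:lattice}
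\min\{p(x\wedge y),\,p(x\vee y)\}\ge p(x)p(y).
\end{equation}
Thus $p(2b)$ and $p(2b+\one)$ are at least $(4^{-d}aq)^d$ for all $b\in\mathcal A$.

We next use the description of sublattices by pairwise constraints, compare \cite{To}.
For $i\ne k$ and $u\in\pi_i(\mathcal A)$, let $\beta_{ik}(u)=\max\{b_k:b\in\mathcal A,\ b_i\le u\}$.
These functions are increasing, so
\[
\mathcal H=\Bigl\{z\in\prod_i\pi_i(\mathcal A):z_k\le\beta_{ik}(z_i)\text{ for all }i\ne k\Bigr\}
\]
is closed under $\wedge$ and $\vee$.
It contains $\mathcal A$.
For $z\in\mathcal H$ and all $i,k$, including $i=k$, there is $b^{ik}\in\mathcal A$ with $b^{ik}_i\le z_i$ and $b^{ik}_k\ge z_k$.
Then $z=\bigwedge_i\bigvee_kb^{ik}$, and \eqref{eq:lattice} gives
\begin{equation}\label{eq:ess}
p(2z),\ p(2z+\one)\ge(4^{-d}aq)^{d^3}\ge e^{-CL}\qquad(z\in\mathcal H).
\end{equation}

For $b\in\mathcal A$ and $i\ne k$, let $\lambda_{ik}(b)$ be the least integer $\lambda\ge0$ with
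\[
\lfloor b_k/2^\lambda\rfloor=\lfloor\beta_{ik}(b_i)/2^\lambda\rfloor,
\]
and call the common value $r_{ik}(b)$.
The array $(\lambda_{ik}(b))_{i\ne k}$ takes at most $L^{d^2}$ values.
It therefore suffices to bound the size of a set $\mathcal A_0\subseteq\mathcal A$ on which it is constant.
On $\mathcal A_0$ we have two properties.
\begin{enumerate}[label=(\alph*)]
\item $r_{ik}(b)$ is an increasing function of $b_i$ alone, and also of $b_k$ alone.
\item If $r_{ik}(b)=r_{ik}(b')$, then $b'_k\le\beta_{ik}(b_i)$.
\end{enumerate}
In (b), the two numbers are equal if $\lambda_{ik}=0$.
Otherwise, minimality of $\lambda_{ik}$ places them in the lower and the upper half, respectively, of the same dyadic interval.

For nonempty $S\subseteq[d]$, call a nonempty $\mathcal F\subseteq\mathcal A_0$ \emph{$S$-separated} if $r_{ik}$ is constant on $\mathcal F$ whenever exactly one of $i,k$ lies in $S$.
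By (b), such a set satisfies
\begin{equation}\label{eq:product}
\pi_S(\mathcal F)\times\pi_{S^c}(\mathcal F)\subseteq\mathcal H .
\end{equation}
Below, chains and antichains refer to the order in which $z<z'$ means strict inequality in every coordinate.

\step{Step 5: Chains are short.}
We show that there is $\ell$ with $1\le\ell\le CL/a$ such that, for every $S$-separated $\mathcal F$, chains in $\pi_S(\mathcal F)$ have at most $\ell$ elements.

Let first $S=[d]$.
Every average occurring in $\theta_j$ on the block $b$ lies between $f_j(2b)$ and $f_j(2b+\one)$.
Hence $f_j(2b+\one)-f_j(2b)>2^{1-d}a$ for $b\in\mathcal A$.
Along a chain these increases sum to at most one, which gives the claim.

Now let $S\ne[d]$.
Let $y^-$ and $y^+$ be the coordinatewise minimum and maximum of $\pi_{S^c}(\mathcal F)$.
Since $\mathcal H$ is a lattice, \eqref{eq:product} gives $(z,y^\pm)\in\mathcal H$ for all $z\in\pi_S(\mathcal F)$.
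By total positivity, the function
\[
\phi(x_S)=\log p(x_S,2y^++\one)-\log p(x_S,2y^-)
\]
is increasing.
For $b\in\mathcal F$, put $\delta=\phi(2b_S+\one)-\phi(2b_S)$.
Cross differences of $\log p$ between the groups $S$ and $S^c$ are nonnegative, and they are additive along increasing sequences in either group.
Every cell $x$ of the block $b$ therefore satisfies
\[
0\le\log\frac{p(x_S,x_{S^c})\,p(2b_S,2b_{S^c})}{p(x_S,2b_{S^c})\,p(2b_S,x_{S^c})}\le\delta .
\]
So on this block, $p$ is a function of $x_S$, times a function of $x_{S^c}$, times a factor in $[1,e^\delta]$.
For $i\in S$ and $k\notin S$, the log odds ratio of $(s_i,s_k)$ is then at most $2\delta$ on each sub-box occurring in \eqref{eq:expand}.
Lemma~\ref{lem:local} gives $|\theta_j|\le2^{d+1}\delta$ on the block, so $\delta>2^{-d-1}a$.

For a chain $z^1<\dots<z^N$ in $\pi_S(\mathcal F)$ with $N\ge3$, summing over the interior elements gives
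\[
(N-2)2^{-d-1}a\le\phi(2z^N)-\phi(2z^1+\one)
\le-\log p(2z^N,2y^-)-\log p(2z^1+\one,2y^++\one).
\]
By \eqref{eq:ess}, the right side is at most $CL$.

\step{Step 6: Antichains are small.}
We show by induction on $|S|$ that, for every $S$-separated $\mathcal F$, antichains in $\pi_S(\mathcal F)$ have at most $C\ell^{|S|-1}$ elements.
By Dilworth's theorem \cite{Di}, this is equivalent to $\pi_S(\mathcal F)$ being a union of at most $C\ell^{|S|-1}$ chains.
For $|S|=1$ there is nothing to prove.

Let $|S|\ge2$, let $\mathcal N\subseteq\pi_S(\mathcal F)$ be an antichain, and fix $z^\circ\in\mathcal N$.
By (a), $r_{ik}$ is well defined on $\mathcal N$ for $i,k\in S$.
Given $z\in\mathcal N$, form a graph on $S$ by joining $i$ and $k$ if $r_{ik}$ or $r_{ki}$ takes different values at $z$ and $z^\circ$.
On an edge, (a) shows that $z_i-z_i^\circ$ and $z_k-z_k^\circ$ are nonzero and have the same sign.
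If the graph were connected, then $z<z^\circ$ or $z>z^\circ$, which is excluded.
So there is a partition of $S$ into nonempty sets $S',S''$ with no edge between them.

Group the elements of $\mathcal N$ according to such a partition, and consider one of the at most $2^d$ groups $\mathcal N'$.
On $\mathcal N'$, every $r_{ik}$ linking $S'$ and $S''$ equals its value at $z^\circ$.
Hence $\mathcal F'=\{b\in\mathcal F:b_S\in\mathcal N'\}$ is both $S'$-separated and $S''$-separated.
By the induction hypothesis, $\mathcal N'\subseteq\pi_{S'}(\mathcal F')\times\pi_{S''}(\mathcal F')$ is covered by $C\ell^{|S|-2}$ products of two chains.
By Step~5, both chains have at most $\ell$ elements.
Their product is thus a union of at most $2\ell$ diagonals, each of which is a chain and meets $\mathcal N'$ at most once.
Therefore $|\mathcal N'|\le C\ell^{|S|-1}$, which completes the induction.

Finally, $\mathcal A_0$ is $[d]$-separated.
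It is a union of $C\ell^{d-1}$ chains with at most $\ell$ elements each.
Hence $|\mathcal A_0|\le C(L/a)^d$, and $N_j(a,q)\le2^d|\mathcal A|\le CL^Ca^{-d}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} J.~Ansari and J.~Wiesel. Dependence measures via adapted optimal transport: stability and rates of convergence. arXiv:2606.07354, 2026.
\bibitem{AC} M.~Azadkia and S.~Chatterjee. A simple measure of conditional dependence. \emph{Ann. Statist.} 49, 2021.
\bibitem{ACH} M.~Azadkia, L.~Chen and F.~Han. Bias correction for Chatterjee's graph-based correlation coefficient. arXiv:2508.09040, 2025.
\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 1995.
\bibitem{BD} A.~B\"ucher and H.~Dette. On the lack of weak continuity of Chatterjee's correlation coefficient. Preprint, 2024.
\bibitem{BG} H.-J.~Bungartz and M.~Griebel. Sparse grids. \emph{Acta Numer.} 13, 2004.
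\bibitem{CJN} M.~D.~Cattaneo, M.~Jansson and W.~K.~Newey. Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{Ch} S.~Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116, 2021.
\bibitem{DH} H.~Dette and F.~Han. Efficient estimation of measures of functional dependence. arXiv:2610.25421, 2026.
\bibitem{DSS} H.~Dette, K.~F.~Siburg and P.~A.~Stoimenov. A copula-based non-parametric measure of regression dependence. \emph{Scand. J. Stat.} 40, 2013.
\bibitem{Di} R.~P.~Dilworth. A decomposition theorem for partially ordered sets. \emph{Ann. of Math.} 51, 1950.
\bibitem{HRK} H.~O.~Hartley, J.~N.~K.~Rao and G.~Kiefer. Variance estimation with one unit per stratum. \emph{J. Amer. Statist. Assoc.} 64, 1969.
\bibitem{HMRR} J.-C.~H\"utter, C.~Mao, P.~Rigollet and E.~Robeva. Optimal rates for estimation of two-dimensional totally positive distributions. \emph{Electron. J. Stat.} 14, 2020.
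\bibitem{KR} S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{J. Multivariate Anal.} 10, 1980.
\bibitem{NLLC} M.~H.~Ngou, Y.~Li, Z.~Lin and Z.~Cai. BRACE: blockwise rank aggregation for correlation estimation. arXiv:2609.28269, 2026.
\bibitem{RTLV} J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 2009.
\bibitem{Ro} M.~Rockel. Measures of association for approximating copulas. arXiv:2505.08045, 2025.
\bibitem{SP} R.~D.~Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 2020.
\bibitem{To} D.~M.~Topkis. The structure of sublattices of the product of $n$ lattices. \emph{Pacific J. Math.} 65, 1976.
\end{thebibliography}

\end{document}
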